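# Too Small to Grok for You: Embedding Dimension Limits One-Step Readout Learning of Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

GrokTransfer (Xu et al., 2025) accelerates grokking by giving a large network the low-dimensional embedding of a weaker one. On XOR data, one gradient step after the transfer provably suffices to generalize. We ask when this is possible for addition modulo $p$. Our target is a two-layer ReLU network with concatenated embeddings of fixed dimension $d$ and a zero-initialized readout.

Under a balance condition on the hidden features, we prove that one step needs $\Omega(p^{1+4/d})$ samples, for any embedding and hidden layer chosen independently of the data. For $d\le4$, no fixed training fraction below one then gives vanishing error. For every $d\ge5$ and a wide Gaussian hidden layer, we construct an embedding, with one table per operand, that matches the bound up to a constant at any fixed error level. Fourier embeddings need at least twice as many dimensions for the same exponent. For wide Gaussian layers and non-degenerate embeddings, the exponent cannot be lowered by fitting the embedding to the training set, or by training the readout under square loss for a small power of $p$ steps.

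## 1 Introduction

A network "groks" when it generalizes only long after fitting its training data (Power et al., 2022). Xu et al. (2025) showed that the input embedding strongly affects this delay. Their method, GrokTransfer, trains a small model and reuses its embedding in a larger target model. On an XOR task, under empirically motivated assumptions on that embedding, they prove that the target generalizes after one gradient step.

Their main experiments concern modular arithmetic, with a four-dimensional embedding and a quarter of all pairs as training data. They leave theory beyond XOR open. The weak model is cheap partly because its embedding is small, which suggests the following question:

<p align="center"><i>How small can a transferred embedding be if the target model is to generalize at once?</i></p>

We answer this question for a two-layer ReLU target whose readout starts at zero. With embedding dimension $d$ and $n$ samples, the first step is governed by the ratio $n/p^{1+4/d}$. The lower bounds do not depend on how the embedding was learned or on the accuracy of the weak model.

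Our contributions are the following.

- **A lower bound (Theorem 3.1).** Take any balanced embedding and hidden layer that are independent of the training set. If the training fraction stays away from one and $p\ll n\ll p^{1+4/d}$, the accuracy after one step tends to zero.
- **A matching construction (Theorem 3.3).** For $d\ge5$ and a wide Gaussian hidden layer, $O(p^{1+4/d})$ samples suffice for any fixed error level. Sharing one table between the operands costs at most one more dimension.
- **Robustness (Theorem 3.4).** For wide Gaussian layers and regular embeddings, the exponent survives data-dependent embeddings, bounded class reweighting, and $p^\delta$ readout steps under square loss, for some $\delta>0$.

### 1.1 Related Work

**Grokking on modular addition.** Networks trained on this task learn Fourier features (Nanda et al., 2023), and He et al. (2026) analyze how these features form. The closest lower bound is due to Mohamadi et al. (2024). They show that permutation-equivariant kernel methods on one-hot inputs need a constant fraction of all inputs to reach small square loss. An informative embedding breaks that symmetry, so their bound does not apply after transfer. Huang and Li (2025) give a lower bound based on unseen labels, which concerns sample sizes of order $p$.

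**Embedding transfer and dimension.** Jia (2026) studies experimentally the transfer of components beyond the embedding. Song and Ye (2026) study how model size affects grokking. Vural et al. (2026) prove a trade-off between embedding dimension and sample size for the first gradient steps on a recall task with random embeddings. Here the embedding is chosen in the learner's favor. We know of no earlier sample threshold for modular addition that optimizes over embeddings of a given dimension.

**Techniques.** Lemma A.1 is a form of the polytope approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975), written with Minty's (1962) parametrization. Lemma A.2 applies classical harmonic analysis of the cosine transform (Groemer, 1996), which Bach (2017) used for ReLU networks. Our bound on Gram matrices follows the power series method of Oymak and Soltanolkotabi (2020).

### 1.2 Notation

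We write $\phi(s)=\max\{s,0\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\hat z=z/\|z\|$. The standard normal distribution function is $\Phi$. The dimension $d$ is fixed while $p\to\infty$, and $p$ need not be prime. Positive constants $c,C$ may change between lines and depend on the fixed parameters of a statement. As a subscript, $c$ denotes a class.

## 2 Immediate Generalization from a Small Embedding

### 2.1 Motivation: The Role of Embedding Dimension

We begin with a heuristic for the exponent. Fix the second operand. The $p$ values of the first operand have $p$ different labels, and their embeddings lie in $\mathbb R^d$. A typical input therefore has a differently labeled neighbor at distance about $p^{-1/d}$.

After one step, the class scores are convex functions of the embedded input, up to a common term. Convexity forces the typical relative margin down to the square of this distance, $p^{-2/d}$. Each score is also a sum over about $n/p$ samples, so its relative noise is $\sqrt{p/n}$. The two quantities meet at $n=p^{1+4/d}$. XOR has four clusters at constant distance, so this constraint does not arise there.

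### 2.2 Our Construction: Anchored Embeddings

A Fourier embedding spends two coordinates on each frequency. To reach the threshold we must spend only one, while keeping the expected score peaked at exactly the right class. We give the tokens two roles.

1. **Ordinary tokens** have small norm. They store $d-1$ phases in their direction and one in their length. The network is homogeneous, so the overall scale of an input does not affect its predicted label.
2. **Anchor tokens** form a small constant fraction of the vocabulary and have norm of order one. They dominate the gradient. Their distribution is obtained by inverting the ReLU kernel, so that one step produces a decoder for the stored phases.

Appendix A.2 gives the formulas.

## 3 Case Study: Embedding Transfer on Modular Addition

### 3.1 The Setup

An input is a pair $x=(a,b)\in\mathbb Z_p^2$ with label $y(x)=a+b$. Each input enters the training set $S$ independently with probability $\rho$. Put
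$$n=\rho p^2,\qquad \nu=\rho p,\qquad S_c=\{x\in S:y(x)=c\}.$$
A *row* is the set of inputs with a given $b$. It contains one input of each class.

An embedding consists of two tables $E,E':\mathbb Z_p\to\mathbb R^d$. It is *shared* if $E=E'$. The target model is
$$z_x=(E_a,E'_b),\qquad h(z)=\phi(Vz),\qquad h_x=h(z_x),\qquad f(x)=Wh_x,$$
with $V\in\mathbb R^{m\times2d}$ and $W\in\mathbb R^{p\times m}$. The linear map that GrokTransfer applies to the weak embedding is absorbed into $V$.

We initialize $W=0$, so the first full-batch gradient step changes only $W$, even if all parameters are trainable. Under cross-entropy with step size $\alpha$, row $c$ of $W$ becomes $\frac{\alpha}{|S|}(s_c-\frac1p\sum_js_j)$, where $s_c=\sum_{x'\in S_c}h_{x'}$. For every $\alpha>0$ the prediction is therefore
$$\arg\max_c\ \langle h_x,s_c\rangle. \tag{1}$$
Square loss with one-hot targets gives the same prediction. Ties may be broken arbitrarily. We write $\mathrm{Acc}$ for the fraction of all $p^2$ inputs classified correctly.

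Each result below names the assumptions that it uses.

- **(A1) Balance, with parameters $(B,\kappa)$.** Let $R=\max_x\|h_x\|>0$ and $\bar h=p^{-2}\sum_xh_x$. All but $\kappa p^2$ inputs satisfy $Vz_x\ne0$ and $\langle h_x,\bar h\rangle\ge R\|Vz_x\|/B$.
- **(A2) Gaussian layer.** The width satisfies $m\ge p$. The entries of $V$ are i.i.d. $N(0,1/m)$ and independent of $S$.
- **(A3) Regularity at scale $\Lambda$.** Every input has $p^{-2}\le\|z_x\|\le1$. For all but $p^2/\log p$ inputs $x$, among the inputs $x'$ with the same label:
  - (i) at least $p\Lambda^{-14d}$ satisfy $\|z_{x'}\|\ge1/\Lambda$ and $\|\hat z_{x'}-\hat z_x\|\le\Lambda^{-7}$;
  - (ii) at most $p/\log p$ satisfy $\min_\pm\|\hat z_{x'}\pm\hat z_x\|<1/\Lambda$.

Assumption (A1) asks that a typical input activate neurons that are also active on average. Under (A2), with high probability it holds with $B=O(1/\kappa)$ for every normalized embedding. Part (i) of (A3) is automatic for normalized embeddings when $\Lambda$ is a small power of $p$. Part (ii) excludes collapse onto a few directions. Lemma A.4 proves the claims about normalized embeddings.

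### 3.2 Theoretical Analysis of the First Step

**Theorem 3.1.** *Fix $d\ge1$ and $\rho_0<1$, and let $\rho\le\rho_0$. Let $E,E',V$ be chosen independently of $S$ and satisfy (A1). The width is arbitrary.*

*(a) With $C=C(d,\rho_0)$, the accuracy after one step satisfies*
$$\mathbb E\,\mathrm{Acc}\le\kappa+C\Big(\frac{B^2n}{p^{1+4/d}}\Big)^{d/(2d+4)}+CB\sqrt{\frac pn}.$$

*(b) Fix $B$ and $C_0$, and let $\kappa\le1/2$. If $n/p\to\infty$ and $n\le C_0p^{1+4/d}$, then $\limsup\mathbb E\,\mathrm{Acc}\le1-c$ for some $c=c(d,\rho_0,B,C_0)>0$.*

Consider a fixed training fraction and a normalized, data-independent embedding under (A2). For $d\le3$, the accuracy tends to zero. For $d=4$, the dimension used in the modular experiments of Xu et al., it stays bounded away from one. Fourier embeddings obey a stronger bound.

**Corollary 3.2.** *Assume (A2) and $\rho\le\rho_0<1$. Let $d=2k$ and*
$$E_a=E'_a=\big(\cos(2\pi i_ja/p),\ \sin(2\pi i_ja/p)\big)_{j\le k},$$
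*with frequencies $i_j$ chosen independently of $S$. If $p\ll n\ll p^{1+8/d}$, then $\mathbb E\,\mathrm{Acc}\to0$ after one step.*

The next theorem shows that Theorem 3.1 is nevertheless tight.

**Theorem 3.3.** *Fix an integer $r\ge5$ and $\varepsilon>0$, and assume (A2). There is a random embedding with $d=r$, and a random shared embedding with $d=r+1$, each independent of $V$ and $S$, with the following properties.*

*(a) If $p$ is large and $n\ge C(r,\varepsilon)\,p^{1+4/r}$, each input $x$ is classified correctly after one step with probability at least $1-\varepsilon$. This holds conditionally on $x\in S$ and conditionally on $x\notin S$.*

*(b) With probability $1-o(1)$, (A1) holds with $\kappa=0$ and $B=B(r,\varepsilon)$. For each fixed $0<\delta\le1/(20d)$, (A3) holds at scale $p^\delta$ with probability $1-o(1)$.*

Thus the training and test errors become small at the same step. For balanced embeddings with two tables and $d\ge5$, the optimal sample size has order exactly $p^{1+4/d}$.

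The gain over Fourier features is visible already at $d=6$. Every Fourier embedding of that dimension fails at every fixed training fraction below one. The shared anchored embedding succeeds with $O(p^{9/5})$ samples.

### 3.3 Data-Dependent Embeddings and Longer Training

GrokTransfer trains both models on the same data, so the weak model might learn an embedding that cancels the sampling noise. One might also hope to remove the noise by correcting unequal class counts or by taking more steps. For regular embeddings, these changes do not improve the exponent, even in combination.

We now keep $E,E',V$ fixed during training. We take $T$ gradient steps on $W$, with a fixed step size $\alpha\in(0,1]$, on the loss
$$\frac1{2|S|}\sum_{x\in S}\|Wh_x-e_{y(x)}\|^2.$$
We then multiply logit $c$ by a factor $\lambda_c$. The case $T=1$, $\lambda_c=1$ is the classifier (1).

**Theorem 3.4.** *Fix $d\ge1$, $0<\beta<\min\{1,4/d\}$ and $\varepsilon>0$. Put*
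$$\zeta=\tfrac12\min\{\beta,\,1-\beta,\,4/d-\beta\},\qquad\delta=\frac{\zeta}{20(d+1)}.$$
*Assume (A2) and $n=p^{1+\beta}$. With probability $1-o(1)$ over $V$ and $S$, we have $\mathrm{Acc}<\varepsilon$ simultaneously for all embeddings satisfying (A3) at scale $p^\delta$, all $1\le T\le p^\delta$, and all $\lambda\in[1/2,2]^p$.*

The embedding may be chosen with full knowledge of the data and the initialization. The idea of the proof is a parameter count. The embedding supplies $O(d)$ parameters per class, while accuracy requires cancelling the noise of each class at many separated inputs.

## 4 Conclusion

One-step generalization from a transferred embedding is possible for modular addition, and its cost in our model is set by the embedding dimension. For balanced embeddings with two tables and $d\ge5$, the optimal sample size has order $p^{1+4/d}$. Dimension four just fails at a constant training fraction.

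Several limits should be kept in mind. Our step updates a zero-initialized readout, whereas the XOR theorem of Xu et al. updates the hidden layer. Their modular experiments train deeper networks for many steps, which our bounds do not cover. We prove that early generalization fails below the threshold, but not that memorization occurs there. The anchored embedding is designed by hand, and we do not know whether a weak model can learn it. Finally, for a shared table with $d\ge6$, we locate the optimal exponent only between $1+4/d$ and $1+4/(d-1)$.

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
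- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge, 1996.
- J. He, L. Wang, S. Chen and Z. Yang. On the mechanism and dynamics of modular addition. arXiv:2602.16849, 2026.
- T. Huang and Z. Li. Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443, 2025.
- Z. Jia. Beyond embedding transfer. arXiv:2609.18078, 2026.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- M. A. Mohamadi, Z. Li, L. Wu and D. Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332, 2024.
- N. Nanda et al. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.
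- A. Power et al. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- Y. Song and H. Ye. How large must a model be to grok? arXiv:2605.09724, 2026.
- N. M. Vural, A. Bietti, M. Soltanolkotabi and D. Wu. Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923, 2026.
- Z. Xu, Z. Ni, Y. Wang and W. Hu. Let me grok for you: Accelerating grokking via embedding transfer from a weaker model. *ICLR*, 2025.

## A Appendix: Proofs

**Additional notation.** For a standard Gaussian $v\in\mathbb R^{2d}$, let $K(z,z')=\mathbb E\,\phi(\langle v,z\rangle)\phi(\langle v,z'\rangle)$. With $s=\langle\hat z,\hat z'\rangle$, Cho and Saul (2009) give
$$\frac{K(z,z')}{\|z\|\|z'\|}=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{2\pi}=\sum_{k\ge0}b_ks^k. \tag{2}$$
Here $b_0=1/(2\pi)$, $b_1=1/4$, and the second derivative in $s$ is $(1-s^2)^{-1/2}/(2\pi)$. Hence all $b_k\ge0$, and $b_k\ge ck^{-5/2}$ for even $k\ge2$.

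Under (A2), we fix $V$ in the event of Lemma A.3. The auxiliary lemmas are stated and proved in Appendix A.4.

### A.1 Proofs of Theorem 3.1 and Corollary 3.2

Rescale $V$ so that $R=1$. We may assume $\nu\ge B^2\ge1$, since otherwise (a) is trivial. Call $x$ *balanced* if it satisfies the condition in (A1). For such $x$, with label $y$, put $u=Vz_x/\|Vz_x\|$ and
$$F_c(u)=\langle\phi(u),s_c\rangle,\qquad M_x=\max_{c\ne y}F_c(u).$$
The *margin* of $x$ is $F_y(u)-M_x$. The two terms are independent, because they involve different classes.

**Step 1: few inputs have a large margin.** By Chebyshev's inequality, the expected fraction of classes with $|S_c|>2\nu$ is at most $1/\nu$. For every other class, $F_c$ is $2\nu$-Lipschitz and positively homogeneous. It is convex because $s_c$ has nonnegative entries.

Within a row, the vectors $u$ lie in a subspace of dimension at most $d+1$, and the labels are distinct. Fix $\gamma\in(0,1]$. Apply Lemma A.1(b) to the balanced inputs of the row that have $|S_y|\le2\nu$ and margin above $2\nu\gamma$. Each must belong to the set $J$ of the lemma, since otherwise its margin would be at most $2\nu\gamma$. For uniformly random $x$, we obtain
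$$\mathbb P(x\text{ balanced, margin}>2\nu\gamma)\le\frac{C\gamma^{-d/2}}p+\frac1\nu. \tag{3}$$

**Step 2: a small nonnegative margin is unlikely.** Fix a balanced $x$ and let $k(x')=\langle\phi(u),h_{x'}\rangle\in[0,1]$. By (A1), the average of $k$ over all inputs is at least $1/B$. Let $\mu$ and $\sigma^2$ be the mean and variance of $F_y(u)=\sum_{x'\in S_y}k(x')$.

*Case 1: $\mu<\nu/(2B)$.* The variable $F_y(u)-\frac1p\sum_cF_c(u)$ has mean at most $-\nu/(2B)$ and variance at most $2\nu$. It is nonnegative whenever $x$ is classified correctly. This has probability at most $8B^2/\nu$.

*Case 2: $\mu\ge\nu/(2B)$.* Cauchy–Schwarz gives
$$\sigma^2=\rho(1-\rho)\sum_{y(x')=y}k(x')^2\ge\frac{(1-\rho_0)\nu}{4B^2}.$$
The summands are independent and bounded by one. The Berry–Esseen theorem therefore gives
$$\sup_s\Big|\mathbb P(F_y(u)\le s)-\Phi\Big(\frac{s-\mu}\sigma\Big)\Big|\le\frac C\sigma. \tag{4}$$
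Conditioning on $M_x$, the margin lies in $[0,t]$ with probability at most $CB(t+1)/\sqrt\nu$.

**Proof of (a).** Combining both steps with $t=2\nu\gamma$ yields
$$\mathbb E\,\mathrm{Acc}\le\kappa+\frac{C\gamma^{-d/2}}p+CB\gamma\sqrt\nu+\frac{CB}{\sqrt\nu}.$$
Take $\gamma=(pB\sqrt\nu)^{-2/(d+2)}$.

**Proof of (b).** Take $\gamma=C'p^{-2/d}$, with $C'$ so large that (3) is eventually at most $1/20$. Then $t=2\nu\gamma$ satisfies $t/\sigma\le C''$ in Case 2.

For uniformly random $x$, let $\mathcal A$ be the event that $x$ is balanced, is in Case 2, and has $\mu-M_x\ge t$. This event is determined by $x$ and the samples of the other classes. Given $\mathcal A$, (4) shows that the margin exceeds $t$ with probability at least $1/3$. Hence $\mathbb P(\mathcal A)\le3/20$.

With probability at least $1/3$, therefore, $x$ is balanced and $\mathcal A$ fails. Given this, $x$ is misclassified with probability $1-o(1)$ in Case 1, and with probability at least $\Phi(-C'')-o(1)$ in Case 2. ∎

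**Proof of Corollary 3.2.** In a row, $z_x=z(\vartheta)$ for some $\vartheta\in[-1,1]^k$, where the first block of $z(\vartheta)$ is $(\cos\pi\vartheta_j,\sin\pi\vartheta_j)_j$. Both $R$ and $\|Vz_x\|$ have order one.

If $|S_c|\le2\nu$, then $z\mapsto\langle h(z),s_c\rangle$ is a supremum of linear functions with gradients of norm at most $C\nu$. The map $z(\vartheta)$ has bounded first and second derivatives. Thus
$$\vartheta\mapsto\langle h(z(\vartheta)),s_c\rangle+C'\nu\|\vartheta\|^2$$
is convex and $O(\nu)$-Lipschitz. The added term is common to all classes.

Lemma A.1(a) now gives (3) with $k$ in place of $d$, so Theorem 3.1(a) holds with the same replacement. Apply Lemma A.4(a), let $p\to\infty$, and then let $\kappa\to0$. ∎

### A.2 Proof of Theorem 3.3

We may assume $\varepsilon<1$.

**Step 1: phases.** Let $q=\lceil p^{1/r}\rceil$. For $j\le r$, let $\theta_j(a)\in[-\pi,\pi)$ represent $2\pi q^{j-1}a/p$ modulo $2\pi$. Then
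$$\|\theta(a)\|_\infty\ge\pi/q\qquad\text{for }a\ne0. \tag{5}$$
Indeed, if all $|\theta_j(a)|<\pi/q$, then $\theta_{j+1}(a)=q\theta_j(a)$ for $j<r$. This gives $|\theta_r(a)|\ge2\pi q^{r-1}/p\ge2\pi/q$, a contradiction.

The map $\theta$ is additive modulo $2\pi$, so its values are $\pi/q$-separated in the maximum norm. Comparing volumes gives
$$\#\{a:\|\theta(a)\|_\infty<(k+1)\pi/q\}\le(2k+3)^r. \tag{6}$$

**Step 2: the embedding with two tables.** Let $d=r$. On $S^{d-1}$, define
$$Y_j(u)=(u_d+iu_j)^4\quad(j<d),\qquad Y_d(u)=u_d.$$
These are spherical harmonics with mean zero. Let $u(a)$ be the unit vector along
$$\big(\tan(\theta_1(a)/4),\dots,\tan(\theta_{d-1}(a)/4),\,1\big).$$
Its last coordinate is at least $d^{-1/2}$. For $j<d$, the number $Y_j(u(a))$ has argument $\theta_j(a)$ and modulus at least $d^{-2}$.

Choose a smooth function $\chi$, compactly supported in $(-8,8)$ and equal to one on $[-2\pi,2\pi]$. Let $w_j$ be given by Lemma A.2 for $Y_j$, with $g=\chi$ if $j<d$ and $g(\sigma)=\chi(\sigma)e^{i\sigma}$ if $j=d$.

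Independently, each token of each table is an anchor with probability $\eta=\varepsilon/4$. Ordinary tokens are embedded as
$$E_a=p^{-1}e^{\theta_d(a)}u(a),\qquad E'_b=p^{-1}e^{-\theta_d(b)}u(b).$$
Anchors are drawn independently as $E_a=e^\sigma u$ and $E'_b=u'$. With respect to the uniform distributions on $[-8,8]\times S^{d-1}$ and on $S^{d-1}$, their densities are
$$1+\tau\sum_{j\le r}\operatorname{Re}\big(w_j(\sigma)Y_j(u)e^{-i\theta_j(a)}\big),\qquad 1+\tau\sum_{j\le r}\operatorname{Re}\big(Y_j(u')e^{-i\theta_j(b)}\big). \tag{7}$$
The constant $\tau>0$ is small enough that both lie in $[1/2,3/2]$. They integrate to one because the $Y_j$ have mean zero.

For independent uniform $\sigma,u,u'$, put
$$\Psi_j(z)=\mathbb E\big[K(z,(e^\sigma u,u'))\,w_j(\sigma)Y_j(u)Y_j(u')\big].$$
If both tokens of $x=(a,b)$ are ordinary, then $\log(\|E_a\|/\|E'_b\|)=\theta_d(a)+\theta_d(b)$. Lemma A.2 gives
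$$\Psi_j(\hat z_x)=A_j(x)\,e^{i(\theta_j(a)+\theta_j(b))},\qquad c\le A_j(x)\le C,\qquad j\le r. \tag{8}$$

**Step 3: the shared embedding.** Let $d=r+1$. Embed ordinary tokens as $u(a)/p$, and draw anchors from the second density in (7). Define $\Psi_j$ with $\sigma=0$ and $w_j=1$.

By the Funk–Hecke formula, $\mathbb E_u[\langle v,u\rangle^kY(u)]=\omega_kY(v)$ for every harmonic $Y$ of degree four and every unit vector $v$. We have $\omega_k\ge0$ because the kernel $\langle v,u\rangle^k$ is positive semidefinite. Also $\omega_4>0$, because $s^4$ has a nonzero Gegenbauer coefficient of degree four.

Expand (2) binomially, with $s=(\langle u(a),u\rangle+\langle u(b),u'\rangle)/2$. This shows that $\Psi_j(\hat z_x)$ is a constant multiple of $Y_j(u(a))Y_j(u(b))$. The constant is a sum of nonnegative terms, and the term containing $b_8\omega_4^2$ is positive. So (8) holds here too.

In both constructions, we finally multiply all embeddings by $e^{-9}$ to make $\|z_x\|\le1$. This does not change (1), and we omit the factor below.

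**Step 4: expected scores.** Fix $x=(a,b)$ with label $y$. Condition on both its tokens being ordinary, and on whether $x\in S$. Let
$$X_c=\sum_{x'\in S_c}\langle h(\hat z_x),h_{x'}\rangle.$$

For large $p$, the frequencies $q^{j-1}$ are distinct and lie in $(0,p/2)$. By orthogonality of characters, averaging the product of the densities (7) over the pairs $(a',c-a')$ gives
$$1+\frac{\tau^2}2\sum_j\operatorname{Re}\big(w_j(\sigma)Y_j(u)Y_j(u')e^{-i\theta_j(c)}\big).$$
Averaging either density alone gives one.

We make three approximations in $\mathbb EX_c$.

- Replacing the finite-width kernel by $K$ costs $O(\nu\sqrt{\log p/p})$, by Lemma A.3.
- Replacing ordinary tokens in the training inputs by zero costs $O(\nu/p)$.
- At most six pairs in the class contain a token of $x$ or have equal entries. Treating their tokens as fresh independent draws, and ignoring the conditioning, costs $O(\nu/p)$. Each contributes $O(\rho)$ in expectation, except possibly $x$ itself, which contributes $O(1/p)$.

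After these replacements, pairs with at most one anchor contribute the same amount to every class. Using (8),
$$\mathbb EX_c=\nu\Big[C(x)+\frac{\eta^2\tau^2}2\sum_jA_j(x)\cos\theta_j(y-c)+O\big(\sqrt{\log p/p}\big)\Big],$$
where $C(x)$ does not depend on $c$.

Since $r\ge5$, the error term is $o(q^{-2})$. Put $D_c=\|\theta(y-c)\|_\infty$. By (5), there is a constant $c_1>0$ such that
$$\mathbb EX_y-\mathbb EX_c\ge c_1\nu D_c^2\qquad(c\ne y).$$

**Step 5: concentration.** With two tables, the terms of $X_c$ are independent, because they use different tokens and different sampling indicators. With a shared table, they become independent after grouping $(a',b')$ with $(b',a')$. They are bounded, and their variances sum to $O(\nu)$.

Since $D_c\le\pi$, Bernstein's inequality applied to $X_c$ and to $X_y$ gives
$$\mathbb P(X_c\ge X_y)\le4\exp(-c_2\nu D_c^4).$$
By (5) and (6), the sum over $c\ne y$ is at most
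$$4\sum_{k\ge1}(2k+3)^r\exp(-c_2\nu q^{-4}k^4).$$
This is at most $\eta$ once $\nu\ge C(r,\varepsilon)p^{4/r}$.

The input $x$ contains an anchor with probability at most $2\eta$, and Lemma A.3 fails with probability $o(1)$. The total error probability is at most $3\eta+o(1)\le\varepsilon$. This proves (a). Part (b) is Lemma A.4(c). ∎

### A.3 Proof of Theorem 3.4

Put $\Lambda=p^\delta$ and $t=\Lambda^2p^{-\zeta}\sqrt\nu$. Since $\nu=p^\beta$, the definition of $\zeta$ gives
$$t\to\infty,\qquad\Lambda\nu\big(p^{-2/d}\log p+p^{-1/2}\big)=o(t). \tag{9}$$
With probability $1-o(1)$, $S$ is nonempty and all $|S_c|\le2\nu$. Suppose that this holds and that some admissible embedding, $T$ and $\lambda$ achieve $\mathrm{Acc}\ge\varepsilon$.

We extract a short description of an unlikely event that $S$ satisfies, and then take a union bound over descriptions. Let $L$ be a large constant, chosen at the end.

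**Step 1: the scores are convex up to a common term.** Let $H=|S|^{-1}\sum_{x\in S}h_xh_x^\top$, so that $0\preceq H\preceq I$. After $T$ steps, row $c$ of $W$ equals $(\alpha T/|S|)As_c$, where
$$A=\frac1T\sum_{k<T}(I-\alpha H)^k,\qquad\frac1TI\preceq A\preceq I.$$
We may therefore use the scores $F_c(z)=\lambda_c\langle h(z),As_c\rangle$.

Write $A=I-HQ$ with $\|Q\|\le T$, and let $v_j$ be the rows of $V$. We have $|(s_c)_j|\le2\nu\|v_j\|$, and $|(Hw)_j|\le\|v_j\|\|w\|$ for every $w$. Hence $|\lambda_c(As_c)_j|\le8T\nu\|v_j\|$. It follows that
$$F_c(z)+8T\nu\sum_j\|v_j\|\,\phi(\langle v_j,z\rangle) \tag{10}$$
is convex and positively homogeneous. Its Lipschitz constant is at most $16T\nu\|V\|_F^2\le CT\nu$.

**Step 2: choosing rows.** Call an input *good* if it is classified correctly and satisfies (i) and (ii) of (A3). At least a fraction $\varepsilon/2$ of the inputs are good. So in at least $\varepsilon p/4$ classes, at least a fraction $\varepsilon/4$ are good.

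Choose a constant $M$ with $\mathbb P(\mathrm{Bin}(M,\varepsilon/4)\ge L)\ge3/4$, and draw $M$ independent uniform rows. Consider one of the classes above. By (ii), the probability that two of its sampled good inputs have directions closer than $1/\Lambda$, up to sign, is at most $M^2/\log p$.

Hence there is a choice of $M$ rows for which at least $\varepsilon p/8$ classes each have $L$ good inputs in these rows, with directions pairwise $1/\Lambda$-separated up to sign. Select $L$ such inputs for each of these classes.

**Step 3: a few classes pin down the others.** In each chosen row, apply Lemma A.1(b) to the correctly classified inputs and the functions (10), with $\gamma=p^{-2/d}\log p$. Let $J$ be the union of the resulting sets of classes. Then $|J|\le CM\gamma^{-d/2}=o(p)$.

Removing $J$ from the classes of Step 2 leaves a set $\mathcal C$ with $|\mathcal C|\ge\varepsilon p/16$. Every selected input $x$ of a class $c\in\mathcal C$ satisfies
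$$0\le F_c(\hat z_x)-\max_{j\in J}F_j(\hat z_x)\le CT\nu\gamma. \tag{11}$$

**Step 4: rounding.** Round the embedding entries toward zero to multiples of $p^{-5}$, and the $\lambda_c$ toward zero to multiples of $1/p$. Each direction $\hat z_x$ moves by $O(p^{-3})$.

Next we use Maurey's sampling argument. The average of $h_xh_x^\top$ over $p$ independent uniform draws from $S$ has mean squared Frobenius distance at most $1/p$ from $H$. So some list of $p$ inputs, evaluated with the rounded embedding, gives a matrix $\tilde H$ with $0\preceq\tilde H\preceq I$ and $\|\tilde H-H\|\le2/\sqrt p$. Using $\tilde H$ in place of $H$ changes $A$ by at most $2T/\sqrt p$.

Put $k(x,x')=\lambda_{y(x')}\langle h(\hat z_x),Ah_{x'}\rangle$, and let $\tilde k$ be its value after all these replacements. Then $|\tilde k|\le2$ and $|\tilde k-k|\le CT/\sqrt p$. By (9) and (11), every selected input $x$ of every $c\in\mathcal C$ satisfies
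$$\Big|\sum_{x'\in S_c}\tilde k(x,x')-\max_{j\in J}\sum_{x'\in S_j}\tilde k(x,x')\Big|\le t. \tag{12}$$

A *description* consists of the rounded embedding and factors, the list defining $\tilde H$, the number $T$, the $M$ rows, the disjoint sets $J$ and $\mathcal C$, and the selected inputs. For large $p$, the number of descriptions is at most
$$(3p^5)^{2dp}\,(3p)^p\,p^{2p}\,p^{M+1}\,3^p\,2^{Mp}\le p^{C_1p}.$$
Here $C_1$ depends only on $d$, and not on $L$ or $M$.

**Step 5: each class fluctuates in $L$ directions.** Let $x_1,\dots,x_L$ be the selected inputs of $c\in\mathcal C$. Put $\hat z_i=\hat z_{x_i}$ and $\xi(x')=(\tilde k(x_i,x'))_{i\le L}$. We claim that
$$\sum_{y(x')=c}\xi(x')\xi(x')^\top\succeq c_3\,p\,\Lambda^{-14d-14}I \tag{13}$$
for a constant $c_3=c_3(d,L)>0$.

For $i\ne j$, separation gives $|\langle\hat z_i,\hat z_j\rangle|\le1-1/(2\Lambda^2)$. Let $\ell$ be the least even integer above $2\Lambda^2\log(2L)$. By diagonal dominance, $(\langle\hat z_i,\hat z_j\rangle^\ell)_{ij}\succeq I/2$.

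Every term of (2) is positive semidefinite, so $(K(\hat z_i,\hat z_j))_{ij}\succeq(b_\ell/2)I$, and $b_\ell=\Omega(\Lambda^{-5})$. By Lemma A.3 and $A\succeq I/\Lambda$, the matrix
$$\Gamma=\big(\langle h(\hat z_i),Ah(\hat z_j)\rangle\big)_{ij}$$
has least eigenvalue $\Omega(\Lambda^{-6})$.

Given a unit vector $w\in\mathbb R^L$, choose $j$ with $|(\Gamma w)_j|=\Omega(\Lambda^{-6})$. Condition (i) provides at least $p\Lambda^{-14d}$ neighbors $x'$ of $x_j$. Since $h$ is Lipschitz and homogeneous, each satisfies
$$\langle w,\xi(x')\rangle=\lambda_c\|z_{x'}\|\big((\Gamma w)_j+O(\Lambda^{-7})\big)+O(\Lambda/\sqrt p).$$
This has absolute value $\Omega(\Lambda^{-7})$. Summing the squares proves (13).

**Step 6: the union bound.** Now fix any description that has $|\mathcal C|\ge\varepsilon p/16$ and satisfies (13) for all $c\in\mathcal C$. Draw $S$ from its unconditioned distribution.

Esseen's inequality (Esseen, 1968) states that every random vector $X\in\mathbb R^L$ satisfies
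$$\sup_w\mathbb P(\|X-w\|_\infty\le t)\le C_L\,t^L\int_{\|\omega\|_\infty\le1/t}\big|\mathbb Ee^{i\langle\omega,X\rangle}\big|\,d\omega.$$
Take $X=\sum_{x'\in S_c}\xi(x')$. For large $p$, we have $\rho\le1/2$ and $|\langle\omega,\xi(x')\rangle|\le\pi$ on the domain of integration. Moreover,
$$|1-\rho+\rho e^{is}|\le e^{-\rho s^2/\pi^2}\qquad(|s|\le\pi).$$
By (13) and a Gaussian integral,
$$\sup_w\mathbb P(\|X-w\|_\infty\le t)\le C\Big(\frac{t\Lambda^{7d+7}}{\sqrt\nu}\Big)^L=C\big(\Lambda^{7d+9}p^{-\zeta}\big)^L\le p^{-\zeta L/2}.$$

Condition on $(S_j)_{j\in J}$. This fixes the maxima in (12), while the sets $S_c$ for $c\in\mathcal C$ remain independent. So all the inequalities (12) hold with probability at most $p^{-\zeta L\varepsilon p/32}$.

Choose $L\ge32(C_1+1)/(\zeta\varepsilon)$. The sum over all descriptions is then at most $p^{-p}$. ∎

### A.4 Auxiliary Lemmas

**Lemma A.1.** *Let $F_1,\dots,F_N$ be convex $G$-Lipschitz functions, and let $u_1,\dots,u_N$ satisfy $F_i(u_i)\ge F_j(u_i)$ for all $i,j$. Suppose that either*

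*(a) the domain is $[-1,1]^k$, or*

*(b) the domain is $\mathbb R^{k+1}$, the functions are positively homogeneous, and $\|u_i\|=1$.*

*Then for $0<\gamma\le1$ there is a set $J$ of at most $C_k\gamma^{-k/2}$ indices such that every $i$ has some $j\in J$ with $F_i(u_i)-F_j(u_i)\le G\gamma$.*

*Proof.* (a) Choose a subgradient $g_i$ of $F_i$ at $u_i$ with $\|g_i\|\le G$. Put $w_i=u_i+g_i/G$ and $D_{ij}=F_i(u_i)-F_j(u_i)\ge0$. Convexity gives
$$D_{ij}+D_{ji}\le\langle g_i-g_j,u_i-u_j\rangle\le\frac G4\|w_i-w_j\|^2.$$
The $w_i$ lie in a ball of radius $\sqrt k+1$. Let $J$ index a maximal $2\sqrt\gamma$-separated subset of them. Comparing volumes bounds $|J|$, and maximality gives the conclusion.

(b) Replace $u_i$ by $u_i/\|u_i\|_\infty$, which can only increase $D_{ij}$. Apply (a) on each of the $2(k+1)$ faces of the cube. ∎

**Lemma A.2.** *Let $d\ge2$, let $Y$ be a spherical harmonic on $S^{d-1}$, and let $g$ be smooth with compact support in $(-8,8)$. Both may be complex. There is a bounded function $w$ such that, for $z=(z_1,z_2)$ with both blocks nonzero,*
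$$\mathbb E\big[K(z,(e^\sigma u,u'))\,w(\sigma)Y(u)Y(u')\big]=\|z\|\,g\Big(\log\frac{\|z_1\|}{\|z_2\|}\Big)Y(\hat z_1)Y(\hat z_2).$$
*Here $\sigma\in[-8,8]$ and $u,u'\in S^{d-1}$ are independent and uniform.*

*Proof.* Let $F$ be the restriction of the right side to $S^{2d-1}$, extended by zero where a block vanishes. It is smooth and even. Let $\mathcal K$ be the integral operator of $K$ on this sphere.

On even functions, $\mathcal K$ is a positive multiple of the square of the cosine transform, the operator with kernel $|\langle z,z'\rangle|$. On harmonics of even degree $\ell$, the cosine transform has eigenvalue
$$c_d(-1)^{\ell/2}\,\frac{\Gamma((\ell-1)/2)}{\Gamma((\ell+2d+1)/2)},\qquad c_d\ne0$$
(Groemer, 1996, Section 3.4). The reciprocal of the corresponding eigenvalue of $\mathcal K$ is therefore proportional to
$$\prod_{j=0}^d(\ell-1+2j)^2=\prod_{j=0}^d\big[\ell(\ell+2d-2)+(2j-1)(2d-2j-1)\big].$$
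The identity follows by pairing $j$ with $d-j$. The spherical Laplacian $\Delta$ has eigenvalue $-\ell(\ell+2d-2)$ in degree $\ell$. Hence there is a polynomial $P$ with $\mathcal KP(\Delta)F=F$.

In the coordinates $z=(u\cos s,\,u'\sin s)$,
$$\Delta=\partial_s^2+(d-1)(\cot s-\tan s)\,\partial_s+\frac{\Delta_u}{\cos^2s}+\frac{\Delta_{u'}}{\sin^2s}.$$
Thus $P(\Delta)F=\tilde g(\sigma)Y(u)Y(u')$, where $\sigma=\log\cot s$ and $\tilde g$ is smooth and supported inside the support of $g$.

A uniform point of $S^{2d-1}$ can be written as $(e^\sigma u,u')/\sqrt{1+e^{2\sigma}}$. Here $u,u',\sigma$ are independent, $u$ and $u'$ are uniform, and $\sigma$ has a smooth density $\varrho$. By homogeneity of $K$, the function
$$w(\sigma)=\frac{16\,\tilde g(\sigma)\varrho(\sigma)}{\sqrt{1+e^{2\sigma}}}$$
has the required property. ∎

**Lemma A.3.** *Under (A2), with probability $1-o(1)$, all $z,z'$ satisfy*
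$$\tfrac12\|z\|\le\|Vz\|\le2\|z\|,\qquad|\langle h(z),h(z')\rangle-K(z,z')|\le C\sqrt{\frac{\log p}p}\,\|z\|\|z'\|.$$
*In particular, $h$ is $2$-Lipschitz and $\|z\|/2\le\|h(z)\|\le\|z\|$ for large $p$.*

*Proof.* The first bound holds because the $2d\times2d$ matrix $V^\top V$ tends to $I$ in probability. For unit $z,z'$, the inner product $\langle h(z),h(z')\rangle$ is an average of $m\ge p$ independent subexponential variables with mean $K(z,z')$. Apply Bernstein's inequality to all pairs in a $1/p$-net of the sphere. There are polynomially many pairs, and both kernels are $O(1)$-Lipschitz on the sphere. Homogeneity gives the second bound. Finally, $K(z,z)=\|z\|^2/2$. ∎

**Lemma A.4.** *Let $V$ satisfy Lemma A.3, let $\Lambda=p^\delta$ with fixed $0<\delta\le1/(20d)$, and let $p$ be large.*

*(a) If all token norms are positive and within a constant factor of one another, then (A1) holds for every $\kappa\in(0,1)$ with $B=C/\kappa$.*

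*(b) All but $O(p^2\Lambda^{-7})$ of the inputs with $\|z_x\|\ge1/\Lambda$ satisfy (A3)(i).*

*(c) The embeddings of Appendix A.2 satisfy the claims of Theorem 3.3(b).*

*Proof.* (a) If $z,z'$ lie in the same closed orthant, then (2) and Lemma A.3 give $\langle h(z),h(z')\rangle\ge\|z\|\|z'\|/7$. Assign each input to one of the $4^d$ orthants. All but a fraction $\kappa$ of the inputs share their orthant with at least $\kappa4^{-d}p^2$ inputs. All inner products $\langle h_x,h_{x'}\rangle$ are nonnegative, so (A1) follows.

(b) Partition $S^{2d-1}$ into $O(\Lambda^{14d-7})$ cells of diameter at most $\Lambda^{-7}$. In each class, consider only the inputs of norm at least $1/\Lambda$. The cells with fewer than $p\Lambda^{-14d}$ such inputs contain $O(p\Lambda^{-7})$ of them in total.

(c) With probability $1-o(1)$, each table has $\Omega(p)$ anchors in every orthant of $\mathbb R^d$. Every orthant of $\mathbb R^{2d}$ then contains $\Omega(p^2)$ inputs whose norm has order one. The argument of (a) gives (A1) with $\kappa=0$.

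The norm bounds in (A3) hold by construction. For (i), inputs containing an anchor are covered by (b). Suppose instead that both tokens of $x$ are ordinary. The densities (7) are bounded below, and the log-ratio of the two block norms of $z_x$ lies in $[-2\pi,2\pi]$. In the shared case this log-ratio is zero, as it is for a pair of anchors.

So each input of the same class, with $O(1)$ exceptions, is a pair of anchors with direction within $\Lambda^{-7}$ of $\hat z_x$ with probability $\Omega(\Lambda^{-14d+7})$. These events are independent, after grouping $(a',b')$ with $(b',a')$ in the shared case. Their expected number is $\Omega(p\Lambda^{-14d+7})=\Omega(p^{0.3})$. A Chernoff bound and a union bound give (i) for all such $x$.

For (ii), call two tokens of a table *close* if their directions are within $3/\Lambda$, up to sign. Anchor directions have bounded density. The direction of an ordinary token determines $\theta_1(a)$ through a Lipschitz map, and these phases are equally spaced. Hence the expected fraction of close pairs is $O(1/\Lambda)$. By Markov's inequality, with probability $1-o(1)$, at most $p/\log^2p$ tokens per table are close to more than $p/\log p$ tokens.

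One block of $z_x$ has norm at least $\|z_x\|/\sqrt2$. If $\hat z_{x'}$ is within $1/\Lambda$ of $\pm\hat z_x$, then the tokens of $x$ and $x'$ in that block are close. Each token occurs once in that position in each class. Thus (ii) fails for at most $2p^2/\log^2p$ inputs. Together with the exceptions to (i), this is fewer than $p^2/\log p$. ∎
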